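# An Exponential Receptive-Field Separation between a Single Diffusion Bridge and a Chain of Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

A geometric diffusion bridge predicts a later state of a system from its initial state. It uses either one bridge between the endpoints or a chain of bridges through the frames of a trajectory. Both are exact for an unrestricted network, so existing theory does not explain why the frames should help. We study networks of receptive radius $r$, trained on Langevin dynamics whose potential has finite range and bounded derivatives. For every such potential, frames at a small fixed spacing make the excess matching loss per site exponentially small in $r$, uniformly in the system size. For a single bridge this fails. We construct a time-independent potential on the three-dimensional lattice for which, at every sufficiently large fixed lag, every radius-$r$ network has excess loss at least $c\,r^{-12}$ per site in large systems. A bounded total loss in a cell of side $n$ thus needs radius $\Omega(n^{1/4})$ without the frames and $O(\log n)$ with them. If the interaction is switched off after a fixed time, the failure also reaches the samples. At a lag of order $\log n$, the stochastic sampler of the exact loss minimizer has total variation error at least $0.45$ for all $r\le n^{1/5}$, while the chain attains error $1/n$ with logarithmic radius.

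## 1 Introduction

Many problems in chemistry and materials science ask for a later geometric state of a system, given its initial state. Luo et al. [1] proposed the Geometric Diffusion Bridge (GDB) for this task. It learns a diffusion between the two states from paired data. When trajectories are available, it instead learns a chain of bridges through their frames. They proved that both versions reproduce the joint law of the states, and found that trajectory guidance improves results on a catalyst benchmark. Their theorems cannot account for this gain, because with an unrestricted drift the single bridge is already exact.

Networks for large atomic systems are restricted in a specific way. A message-passing model such as GemNet-OC [2] computes the output at an atom from a neighborhood whose radius is proportional to the depth of the model. This looks harmless when the forces are local and the lag is moderate. However, a bridge does not learn the forces. It learns a posterior mean of the endpoint given a noisy version of it, and this may depend on distant atoms. We therefore ask: *for local dynamics, how far must the network see, and do the frames change the answer?*

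We show that the frames can reduce the required radius exponentially. For every local potential (Definition 2.1), a chain with a small fixed frame spacing is exponentially local. For one explicit local potential, a single bridge at a fixed lag is only polynomially local. For a variant of this potential with a switched-off interaction, the loss-minimizing single bridge generates defects at a much higher rate than the data, unless its radius is exponential in the lag or the cell is small.

The obstruction is topological. Our dynamics chooses random signs on the faces of a lattice, writes their boundary onto the edges as a set of closed loops, and then forgets almost all of the signs. The frames record the signs while they are in use, and the endpoint does not. An accurate local bridge would encode the endpoint by independent noise in a locally invertible way. We show that such an encoding could remove a single loose end from a loop configuration, which parity forbids. A related obstruction is known for ideal loop ensembles [11]. Here it must survive thermal errors and incomplete forgetting, both of which occur at positive density.

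## 2 Background

### 2.1 Problem Definition

A system is a finite set $\mathcal V$ of real coordinates, called *sites*. Each site has a fixed reference position in the periodic cell $(\mathbb R/n\mathbb Z)^3$, and an atom moving in space contributes three sites. Distances are $\ell^\infty$ distances between reference positions. We write $B_r(j)$ for the set of sites within distance $r$ of $j$. The state evolves by

$$
\mathrm dX_t=-\nabla H_t(X_t)\,\mathrm dt+\mathrm dW_t ,\tag{1}
$$

and the task is to sample $X_T$ given $X_0$.

**Definition 2.1 (Local potential).** A potential $H_t=\sum_{j\in\mathcal V}U_j(t,\cdot)$ is *local with constant $A$* if:

- every unit cube contains at most $A$ sites;
- each $U_j$ is smooth and depends only on $t$ and the coordinates in $B_1(j)$;
- $\partial_tU_j$, $\partial_t\nabla U_j$ and the spatial derivatives of $U_j$ of orders one to three are bounded by $A$.

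The positive constants $c,C$ may change from line to line. They never depend on $n$, $r$ or $T$.

### 2.2 Diffusion Bridges with Local Networks

Fix $N\ge1$, let $h=T/N$, and let $z_i=X_{ih}$ be the frames. The case $N=1$ is the *single bridge*. Let $(R_i^t)_{t\in[0,h]}$ be a Brownian bridge from $z_i$ to $z_{i+1}$. GDB regresses a network $\mathbf v(i,t,R_i^t,z_i)$ on $(z_{i+1}-R_i^t)/(h-t)$. The unrestricted minimizer is

$$
b(i,t,R,z)=\mathbb E\Big[\frac{z_{i+1}-R}{h-t}\,\Big|\,R_i^t=R,\ z_i=z\Big].
$$

The sampler solves $\mathrm dR=\mathbf v\,\mathrm dt+\mathrm dW$ on each segment in turn. For $\mathbf v=b$ it reproduces the law of the frames [1, 3].

The *excess loss* of $\mathbf v$ is

$$
\Delta(\mathbf v)=\frac12\sum_{i=0}^{N-1}\int_0^h\mathbb E\,\big|\mathbf v(i,t,R_i^t,z_i)-b(i,t,R_i^t,z_i)\big|^2\,\mathrm dt .
$$

For bounded $\mathbf v$, Girsanov's theorem identifies $\Delta(\mathbf v)$ with the KL divergence of the ideal bridge process from the learned one.

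A *radius-$r$ network* is any measurable $\mathbf v$ whose $j$-th output depends only on $i$, $t$ and the restrictions of $R$ and $z$ to $B_r(j)$. The loss minimizer in this class is the conditional expectation $b^r$ of $b$ given these inputs. We set $\Delta_r=\Delta(b^r)$, so every radius-$r$ network has excess loss at least $\Delta_r$.

The unit noise scale of the bridge is no restriction. With scale $\sigma$, put $Y=(R^t-z)/(\sigma^2(h-t))$ and $s=t/(\sigma^2h(h-t))$. The sampler becomes $\mathrm dY=m\,\mathrm ds+\mathrm dW_s$, where $m$ is the predicted displacement. Hence neither the KL divergence nor the output law of $b^r$ depends on $\sigma$.

## 3 Locality of Geometric Diffusion Bridges

Table 1 summarizes the bounds on the loss. We treat the chain in Sec. 3.1, the loss of the single bridge in Sec. 3.2, and its samples in Sec. 3.3. All proofs are in Appendix B.

**Table 1.** Best excess loss per unit volume among radius-$r$ networks.

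| Method | Dynamics | $\Delta_r/n^3$ |
|---|---|---|
| Chain with spacing $h\le h_0$ | every local potential | at most $CT\,2^{-r/2}$ |
| Single bridge, $r\le n$ | every local potential | at most $CT/r$ |
| Single bridge, $T\ge T_0$, $n\ge Cr^4T^3$ | the loop model (2) | at least $c\,r^{-12}T^{-9}$ |

### 3.1 A Chain of Short Bridges Is Exponentially Local

**Theorem 3.1 (Locality with trajectory guidance).** For every $A$ there are $h_0,C>0$ with the following property. For every local potential with constant $A$, every initial law, every spacing $h\le h_0$ and every $r\ge1$,

$$
\Delta_r\le C\,n^3\,T\,2^{-r/2}.
$$

Consequently, the chain with drift $b^r$ samples the joint law of all frames with total variation error at most $C\sqrt{n^3T}\,2^{-r/4}$.

Thus $\lceil T/h_0\rceil$ bridges and radius $O(\log(nT/\varepsilon))$ give error $\varepsilon$. No convexity or mixing assumption is needed, and the frame spacing does not shrink as the system grows. Without the frames, a polynomial bound remains.

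**Proposition 3.2.** For a local potential with constant $A$, any initial law, $N=1$ and $1\le r\le n$, we have $\Delta_r\le Cn^3T/r$, where $C$ depends only on $A$.

### 3.2 A Single Bridge Need Not Be Exponentially Local

The *loop model* has a coordinate $x_f$ at the center of each face $f$ of the periodic cubic lattice, and a coordinate $y_e$ at the midpoint of each edge $e$. It starts from $X_0=0$, and its potential is

$$
H_t(x,y)=\sum_f u(x_f)-\sum_e g(y_e)-\alpha(t)\sum_e\chi(y_e)\prod_{f:\,e\in\partial f}\varphi(x_f).\tag{2}
$$

The functions $u,g,\chi,\varphi$ are fixed in Appendix B.5 and do not depend on $n$, $r$ or $T$. Their roles are as follows.

- The double well $u$ makes each face choose a random sign.
- The interaction pushes each edge toward the product of the signs of its four faces.
- The potential $-g$ then carries the edge out of the support of $\chi$, after which the faces forget their signs.

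In the *autonomous* model, $\alpha\equiv1$. In the *switched* model, $\alpha$ is smooth with values in $[0,1]$, equals $1$ up to a fixed time $t_1$, and vanishes after $t_1+1$. Both potentials are local and invariant under lattice translations.

**Theorem 3.3 (Loss of a single bridge).** For either loop model there are $T_0,c,C>0$ such that, for $N=1$ and all $T\ge T_0$, $r\ge1$ and $n\ge Cr^4T^3$,

$$
\Delta_r\ \ge\ c\,n^3\,r^{-12}\,T^{-9}.
$$

At a fixed lag $T\ge T_0$, a bounded total loss therefore requires $r=\Omega(n^{1/4})$. By Theorem 3.1, a bounded number of intermediate frames reduces this to $O(\log n)$.

The theorem also applies to the first bridge of a chain with spacing $h\ge T_0$. So a positive frame rate is necessary, as well as sufficient, for exponential locality over the class of local potentials.

### 3.3 The Trained Single Bridge Generates Defects

A positive excess loss does not by itself imply wrong samples. Indeed, the force field $-\nabla H_t$ is a local drift with exactly the right endpoint law. The next theorem concerns the drift that training selects.

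**Theorem 3.4 (Samples of a single bridge).** For the switched loop model there are $T_1,c,C>0$ with the following property. Let $N=1$, $T\ge T_1$, $1\le r\le e^{cT}$ and $n\ge Cr^4T^3$. Let $\hat X$ be the output of the stochastic sampler with drift $b^r$. Then, on some cube of side at most $Cr^4T^3$, the laws of $\hat X$ and $X_T$ are at total variation distance at least $0.45$.

The distinguishing test asks whether error correction robustly finds an even number of loose loop ends in a cube. The data pass with probability at least $0.99$, and the samples with probability at most $0.54$. By translation invariance this happens throughout the bulk, however large the cell is.

**Corollary 3.5 (Exponential separation).** There is a constant $C_1$ such that the following holds for the switched loop model with $T=C_1\log n$ and large $n$.

1. For every $1\le r\le n^{1/5}$, the single bridge with drift $b^r$ has total variation error at least $0.45$.
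2. A chain of $O(\log n)$ bridges with drift $b^r$ and $r=O(\log n)$ has total variation error at most $1/n$.

## 4 Related Works

**Diffusion bridges.** Exactness of bridges conditioned on their initial state is proved in [1, 3] for unrestricted drifts. Theorem 3.5 of [1] compares the ideal chain with the physical path between frames as $N\to\infty$. We instead keep the spacing fixed and compare the learned chain with the ideal one.

**Local diffusion models.** Kamb and Ganguli [4] derived the loss-minimizing local and equivariant denoisers. Hu et al. [5] connected local denoising with phases of the data distribution, and [6, 7] relate its breakdown to symmetry breaking and speciation. Xi [8] ties the receptive field to correlations of the noisy posterior, and [9] gives a correlation-decay criterion for masked diffusions. Montanari and Vu [10] study computational obstructions to denoising. Our lower bounds use no hardness assumption. The target in Theorem 3.3 is generated from a point mass by local gradient dynamics in bounded time.

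**Topological order.** The closest idea is due to Sang et al. [11]. They show that the ideal two-dimensional loop ensemble can be prepared by local channels, but not by locally reversible ones; see also [12, 13]. Our choice of three dimensions follows the stability of the deconfined phase of lattice gauge theory under weak matter fields [14]. The decoder is a local form of minimum-weight decoding [15], analyzed by the cluster argument of [16]. What we add is a realization by smooth dynamics with nondegenerate noise, a quantitative bound on the matching loss in the presence of errors and incomplete forgetting, and the failure of the trained sampler.

**Interacting diffusions.** The description of path laws as Gibbs measures is due to Deuschel [17]. Preservation of the Gibbs property for short times is studied in [18, 19]. Theorem 3.1 applies this approach to the bridge posterior, uniformly in the noise level.

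## 5 Conclusion

For local dynamics, trajectory guidance can change the radius needed by a bridge from polynomial to logarithmic in the system size. A fixed frame rate always gives exponential locality. Without it, even a time-independent local potential can produce an endpoint for which no local network has an exponentially small matching error.

## Limitations

The loop model is a worst-case construction tied to a reference lattice, and we do not claim that common materials behave like it. Theorem 3.3 bounds the loss and not the endpoint error. Theorem 3.4 requires the switched potential, the exact population minimizer and the exactly integrated stochastic sampler. The gap between $r^{-12}$ and $r^{-1}$ remains open. We do not treat finite samples or architectures with global attention, and we report no experiments.

## A Organization of the Appendix

Appendix B.1 collects standard tools, and B.2 and B.3 prove the upper bounds. Appendix B.4 shows that a local bridge is locally invertible. Appendices B.5–B.7 construct the loop model, a decoder and a hidden defect. Appendices B.8 and B.9 prove the lower bounds.

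## B Proof of Theorems

### B.1 Review of Tools

**Entropy bound.** Let $w=W+\int a\,\mathrm dt$, where $W$ is a Brownian motion and $a$ is bounded and adapted. For any set $\Lambda$ of sites, Girsanov's theorem, data processing and Pinsker's inequality give

$$
\mathrm{TV}\big(\mathrm{Law}(w_\Lambda),\text{Wiener}\big)\le\frac12\Big(\mathbb E\int\sum_{j\in\Lambda}a_j^2\,\mathrm dt\Big)^{1/2}.\tag{3}
$$

**Dobrushin comparison** [20, Theorem 8.20]. Let $\mu,\tilde\mu$ be laws on a finite product of standard Borel spaces, with single-site conditional kernels $\mu_j,\tilde\mu_j$. Let $c_{jk}$ be the largest total variation change of $\mu_j(\cdot|\omega)$ when only $\omega_k$ changes. Assume $\max_j\sum_kc_{jk}<1$, and let $D$ be the sum of all nonnegative powers of the matrix $(c_{jk})$. If $\mathrm{TV}(\mu_k(\cdot|\omega),\tilde\mu_k(\cdot|\omega))\le a_k$ for all $\omega$, then every bounded measurable $F$ satisfies

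$$
|\mu(F)-\tilde\mu(F)|\le\sum_{j,k}\mathrm{osc}_j(F)\,D_{jk}\,a_k .
$$

**Path density.** Consider (1) on a segment of length $h$, started at $z$, with time shifted to start at $0$. By the Girsanov and Itô formulas, its density relative to Brownian motion from $z$ is proportional to $e^{-\Phi}$, where

$$
\Phi(\omega)=H_h(\omega(h))+\int_0^hV_s(\omega(s))\,\mathrm ds,\qquad V=\sum_j\Big(\tfrac12(\partial_jH)^2-\tfrac12\partial_j^2H-\partial_tU_j\Big).\tag{4}
$$

The $j$-th term of $V$ is bounded, has bounded gradient, and depends only on $B_2(j)$.

Let $e^\psi$ be the density of the endpoint relative to $\mathcal N(z,hI)$. Write $\omega(s)$ as $z+\frac sh(x-z)$ plus a standard Brownian bridge, and differentiate in $x$. This shows that $\partial_j\psi(x)$ is the conditional mean, given $\omega(h)=x$, of

$$
\Psi_j(\omega)=-\partial_jH_h(\omega(h))-\int_0^h\frac sh\,\partial_jV_s(\omega(s))\,\mathrm ds .
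$$

The function $\Psi_j$ depends only on the paths in $B_4(j)$, and

$$
|\Psi_j|\le C(1+h),\qquad|\partial_j\psi|\le C(1+h).\tag{5}
$$

Given $R^t=R$, the endpoint has density proportional to $\mathcal N(x;R,(h-t)I)\,e^{\psi(x)}$. Integration by parts shows that $b_j$ is the mean of $\partial_j\psi$ under this density. In particular, $b$ and $b^r$ are bounded.

### B.2 Proof of Theorem 3.1

Assume $h\le1$, and fix a segment, a time $t<h$ and inputs $(R,z)$. Let $\nu_k$ be the law of a Brownian bridge from $z_k$ to a random endpoint with law $\mathcal N(R_k,h-t)$. By Appendix B.1,

$$
b_j=\mu(\Psi_j),\qquad\mu\propto e^{-\Phi}\prod_k\nu_k .
$$

Fix all paths except $\omega_k$. The conditional law of $\omega_k$ is proportional to $e^{\vartheta}\nu_k$, where $|\vartheta|\le C(|\omega_k(h)-R_k|+h)$. This holds because $H_h$ is Lipschitz in coordinate $k$ and only boundedly many terms of $V$ involve $k$.

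Under $\nu_k$, the variable $\omega_k(h)-R_k$ is a centered Gaussian of variance at most $h$. Hence the conditional law is within $C\sqrt h$ of $\nu_k$ in total variation, whatever the other paths are. It depends only on the paths in $B_4(k)$. For small $h_0$, the Dobrushin matrix therefore has range $4$ and row sums at most $1/2$.

Let $(\tilde R,\tilde z)$ agree with $(R,z)$ on $B_r(j)$. The corresponding measures $\mu,\tilde\mu$ have the same conditional kernels at all sites of $B_r(j)$. Apply the comparison theorem with $a_k=0$ in this ball and $a_k=1$ outside it. We obtain

$$
|b_j(i,t,R,z)-b_j(i,t,\tilde R,\tilde z)|\le C\sum_{m\ge\max(0,(r-4)/4)}2^{-m}\le C\,2^{-r/4}.
$$

Setting the inputs outside $B_r(j)$ to zero thus gives a radius-$r$ network with error at most $C2^{-r/4}$ in each coordinate. Summing over sites and segments bounds $\Delta_r$. Pinsker's inequality gives the total variation bound. ∎

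### B.3 Proof of Proposition 3.2

Partition the cell into boxes with sides between $r/2$ and $r$. Delete from $H$ every term $U_j$ that involves more than one box. The resulting dynamics is a product over boxes, so its ideal bridge drift $b^{\rm cut}$ is a bounded radius-$r$ network.

The two bridge processes have the same conditional law given their endpoints. Hence $\Delta(b^{\rm cut})$ is the KL divergence between the two endpoint laws, averaged over $X_0$. This is at most the divergence between the two dynamics. Their forces differ at no more than $Cn^3/r$ sites, by a bounded amount, so Girsanov's theorem bounds it by $Cn^3T/r$. ∎

### B.4 A Local Bridge Is Locally Invertible

From now on $N=1$, $X_0=0$ and $T\ge1$. Consider any endpoint law with density $e^\psi$ relative to $\mathcal N(0,TI)$, where $|\partial_j\psi|\le G:=CT$. By (5), this includes the law of $X_T$. For a continuous path $Z$, define

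$$
\mathsf E(Z)(t)=Z(t)-\int_0^tb^r(s,Z(s))\,\mathrm ds .
$$

We say that a map has *range* $\rho$ if its output at $j$ depends only on its input in $B_\rho(j)$. Thus $\mathsf E$ has range $r$.

**Lemma B.1.** For all values $R$ of the bridge on $B_r(j)$ and all $k\in B_r(j)$, the posterior of the endpoint $X$ satisfies

$$
\mathbb E_{\rm post}(X_k-R_k)^2\le2(T-t)+G^2(T-t)^2.\tag{6}
$$

Moreover, there is a map $\mathsf P$ from paths to states, of range at most $Cr^4T^3$, such that $\|\mathsf P(\mathsf E(Z))-Z(T)\|_\infty\le1/2$ for every continuous path $Z$.

*Proof.* The marginal on $B=B_r(j)$ has Gaussian-relative density $e^{\psi_B}$, obtained by averaging $e^\psi$ over the other coordinates. Hence $|\partial_k\psi_B|\le G$. The posterior is proportional to $\mathcal N(x;R,(T-t)I)e^{\psi_B(x)}$. Integration by parts gives

$$
\mathbb E_{\rm post}(X_k-R_k)^2=(T-t)\big(1+\mathbb E_{\rm post}[(X_k-R_k)\partial_k\psi_B]\big),
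$$

which implies (6). Also $b^r_j=\mathbb E_{\rm post}\,\partial_j\psi_B$. Therefore $|b^r_j|\le G$ and

$$
|\partial_kb_j^r|=\frac{|\mathrm{Cov}_{\rm post}(\partial_j\psi_B,X_k)|}{T-t}\le G\Big(G+\sqrt{2/(T-t)}\Big).
$$

So the sup-norm Lipschitz constant of $b^r(t,\cdot)$ has time integral $I\le Cr^3T^3$.

Given a path $w$, define the Picard iterates

$$
Z^0=w,\qquad Z^{m+1}(t)=w(t)+\int_0^tb^r(s,Z^m(s))\,\mathrm ds .
$$

If $w=\mathsf E(Z)$, induction gives $\|Z^m(T)-Z(T)\|_\infty\le GT\,I^m/m!$. This is at most $1/2$ for $m=\lceil Cr^3T^3\rceil$ with $C$ large. Set $\mathsf P(w)=Z^m(T)$, which has range $mr$. ∎

Fix $\ell=\lceil Cr^4T^3\rceil$ with $C$ large, so that $\mathsf E$ and $\mathsf P$ have range at most $\ell$. Assume $n\ge200\ell$. In spatial coordinates $(q_1,q_2,q_3)$, define

$$
\Lambda=[-50\ell,50\ell]^3,\qquad Q=[-20\ell,20\ell]^3,\qquad Q_0=[-10\ell,10\ell]^3 .
$$

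### B.5 The Loop Model

We add sets of cells modulo two and write $\partial$ for the boundary. A *cycle* is an edge set with empty boundary.

**Choice of the potential.** Fix a small absolute constant $p>0$, to be determined in Lemma B.3. All functions below are smooth, and the choices are made in order.

1. $g$ is even, with $0\le g'\le1$ on $[0,\infty)$ and $g'=1$ on $[1,\infty)$.
2. $\varphi$ is odd, with $|\varphi|\le1$, $\varphi=0$ on $[0,1]$ and $\varphi=1$ on $[2,\infty)$.
3. $a\ge1$ is such that a Brownian motion satisfies $|W(t)|\le a+t/4$ for all $t\ge0$ with probability at least $1-p$. Set $J=6a+13$.
4. $\chi$ is odd and supported in some interval $[-L,L]$, with $-\frac12\le\chi'\le J$ everywhere and $\chi'=J$ on $[-J,J]$. Set $t_1=4L$ and $J'=4\|\chi\|_\infty\|\varphi'\|_\infty$.
5. $\tau\le1/(2J)$ is such that, with probability at least $1-p$, we have $|W(t)-W(t')|\le1/4$ for all $t,t'\in[0,t_1]$ with $|t-t'|\le\tau$.
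6. $K\ge2J'+8/\tau$ is such that the solution of $\mathrm dx=Kx\,\mathrm dt+\mathrm dW$ from $0$ leaves $(-1,1)$ by time $\tau$ with probability at least $1-p$. This holds for large $K$, because $x(\tau)$ is Gaussian with variance tending to infinity.
7. $u$ is even, with $u'(x)=-Kx$ on $[-4,4]$ and $u'=1$ on $[5,\infty)$.

The interaction force on a face is at most $J'$, and it vanishes while $|x_f|\le1$. Let $J''$ bound the total force on a face.

Let $x_f^\pm$ solve $\mathrm dx=-u'(x)\,\mathrm dt+\mathrm dW_f$ from time $t_1$, started at $\pm(|W_f(t_1)|+J''t_1)$. This diffusion is recurrent. Choose $T_0>t_1$ so that both $x_f^+$ and $x_f^-$ hit zero by time $T_0$ with probability at least $1-p$. From now on $T\ge T_0$.

Call an edge *bad* if its noise fails the event in item 3. Call a face *bad* if its noise fails the event in item 5, the event in item 6, or the hitting event just described. Sites are bad independently, each with probability at most $3p$. Call a site *spoiled* if there is a bad site within distance $1$.

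Let $s_f$ be the sign of $x_f$ when it first leaves $(-1,1)$, and let $s_e=\prod_{f:e\in\partial f}s_f$. The set $S_0=\{e:s_e=-1\}$ is the boundary of $\{f:s_f=-1\}$, so it is a cycle.

Call a face $f$ *reset* if both of the following hold:

- $|y_e(t)|>L$ for all $e\in\partial f$ and $t\in[t_1,T]$;
- $x_f$ has a zero in $[t_1,T]$.

Let $\mathcal L$ be the set of faces that are not reset.

**Lemma B.2.** If $e$ is not spoiled, then $s_ey_e(T)\ge2$. If $f$ is not spoiled, then $f$ is reset.

*Proof.* First let $f$ be a face that is not bad. The process $s_fx_f$ reaches $1$ by time $\tau$. In $[\frac12,4]$ its drift is at least $K/2-J'\ge4/\tau$. Consider a time interval of length $d$ within $[0,t_1]$ that it spends in this region. Its increment is at least $4d/\tau-\frac14(1+d/\tau)$. Hence it reaches $3$ by time $2\tau$ and cannot then fall to $2$ before $t_1$. So $\varphi(x_f)=s_f$ on $[1/J,t_1]$.

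Now suppose that an edge $e$ and its four faces are not bad. Put $\eta=s_ey_e$ and $w=\eta-s_eW_e$. We have $|w'|\le J+1$, so $|w(1/J)|\le2$. On $[1/J,t_1]$,

$$
w'=g'(\eta)+\chi'(\eta).
$$

This is at least $J-1$ when $|\eta|\le J$, and at least $1/2$ when $\eta\ge1$.

While $t\le1$ and $-2\le w\le3a+4$, we have $|\eta|\le4a+5\le J$. Hence $w$ reaches $3a+4$ by time $1/J+1/2\le1$. From then on $w'\ge1/2$, which gives $\eta(t)\ge2+t/4$. At time $t_1$ this exceeds $L$. The interaction on $e$ then vanishes, so the bound persists for all later times. This proves the first claim.

If $f$ is not spoiled, the preceding paragraph applies to its four edges. They therefore satisfy $|y_e|>L$ on $[t_1,T]$. On this interval $x_f$ solves the same equation as $x_f^\pm$ and starts between them. By one-dimensional comparison, it hits zero by time $T_0$. ∎

Call a set of sites *connected* if it is connected by steps of length at most $1$. Let $\mathcal G$ be the following event: in every connected set of at least $\ell/2$ sites that meets $\Lambda$, fewer than one third of the sites are spoiled.

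**Lemma B.3.** If $p$ is small enough, then $\delta:=\mathbb P(\mathcal G^c)\le C\ell^32^{-\ell/2}$. In particular, we may assume $\delta\le10^{-3}$.

*Proof.* There is an absolute constant $C_0$ with three properties:

- At most $C_0^m$ connected sets of size $m$ contain a given site.
- Each site is spoiled with probability at most $C_0p$.
- Any $m'$ sites include $m'/C_0$ sites at mutual distance greater than $2$. These are spoiled independently.

A union bound gives $\delta\le C\ell^3\sum_{m\ge\ell/2}(2C_0)^m(C_0p)^{m/(3C_0)}$. Choose $p$ so that the summand is at most $2^{-m}$. ∎

For an edge set $S$, let $\theta_S$ negate the coordinates $y_e$ with $e\in S$.

**Lemma B.4 (Symmetry).** Condition on $\mathcal L$, and let $\xi$ be a set of faces, possibly depending on $\mathcal L$. The law of $X_T$ is invariant under the map that applies $\theta_{\partial\xi}$ and negates $x_f$ for $f\in\xi\cap\mathcal L$.

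*Proof.* Negating the entire paths on $\xi$ and on $\partial\xi$ preserves (2). It therefore preserves the path law, and it does not change $\mathcal L$.

For a face $f$, define a second map on paths. If $f$ is reset, reflect $x_f$ after its first zero in $[t_1,T]$. Otherwise do nothing. By the reflection principle, this map preserves Wiener measure. It also preserves the density (4), because $H$ and $V$ are even in $x_f$ on the open set where $|y_e|>L$ for all $e\in\partial f$. It does not change $\mathcal L$, and it negates $x_f(T)$ exactly when $f\notin\mathcal L$.

Compose the first map with the second maps for all $f\in\xi$. ∎

### B.6 Local Error Correction

Number the edges and give edge $m$ the weight $1+2^{-m}$. Distinct edge sets have distinct weights, and a set with fewer edges has smaller weight.

For an edge set $F$ and an edge $e$, let $M_e$ be the lightest edge set whose boundary agrees with $\partial F$ at every vertex within distance $\ell-1$ of $e$. Define

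$$
\mathrm{Dec}(F)=F+\{e:e\in M_e\}.
$$

This map has range $\ell$.

**Lemma B.5.** On $\mathcal G$, for every cycle $S$ and every set $O$ of spoiled edges, $\mathrm{Dec}(S+O)$ has no boundary vertex in $Q$.

*Proof.* Let $M$ be the lightest edge set with $\partial M=\partial O$. Since $S+O+M$ is a cycle, it suffices to show that $e\in M_e$ if and only if $e\in M$, for every edge $e$ in $\Lambda$.

Suppose $e\in M\cup M_e$. Let $\Gamma$ be the component of $e$ in the graph $O\cup M\cup M_e$. Replacing $M\cap\Gamma$ by $O\cap\Gamma$ preserves the constraint on $M$, and the same is true for $M_e$. By minimality, both $|M\cap\Gamma|$ and $|M_e\cap\Gamma|$ are at most $|O\cap\Gamma|$.

Thus at least one third of $\Gamma$ is spoiled, so $|\Gamma|<\ell/2$. All vertices of $\Gamma$ then lie within distance $\ell-1$ of $e$. Hence $M\cap\Gamma$ and $M_e\cap\Gamma$ have the same boundary and can be exchanged. Uniqueness of the minimizers forces them to be equal. ∎

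For a state $X$, let $F(X)=\{e:y_e<0\}$. Define its *charge* $\mathrm{ch}(X)$ as the parity of the number of boundary vertices of $\mathrm{Dec}(F(X))$ in $Q$. Equivalently, it is the parity of the number of edges of $\mathrm{Dec}(F(X))$ that leave $Q$. So it depends only on coordinates within distance $\ell+1$ of the surface of $Q$.

Let $o=(0,0,45\ell)$. We will use two facts.

**(F1)** On $\mathcal G$, if $\|X-X_T\|_\infty<2$, then $\mathrm{Dec}(F(X))$ has no boundary vertex in $Q$. Indeed, by Lemma B.2, $F(X)$ differs from the cycle $S_0$ only on spoiled edges.

**(F2)** If $\partial S=\{0,o\}$, then adding $S$ to $F(X)$ changes the charge. Indeed, the corrections near the surface of $Q$ are unchanged, and an odd number of edges of $S$ leave $Q$.

### B.7 Hiding a Defect

Let $\gamma^\pm$ be the straight lattice paths from $0$ to $\pm o$. Let $\mathcal N^\pm$ be their $\ell$-neighborhoods. The next lemma places a loose end at the origin that cannot be detected outside either one of these neighborhoods.

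**Lemma B.6.** There is an edge set $S$, depending only on $\mathcal L$, with $\partial S=\{0,o\}$ and the following property. For each choice of sign, the laws of $X'=\theta_SX_T$ and $X_T$ on $[-40\ell,40\ell]^3\setminus\mathcal N^\pm$ are within $\delta$ in total variation.

*Proof.* Let $\Sigma$ be the set of faces in the rectangle

$$
0\le q_1\le45\ell,\qquad q_2=0,\qquad|q_3|\le45\ell .
$$

Then $\partial\Sigma=\gamma^++\gamma^-+\gamma^{\rm out}$, where $\gamma^{\rm out}$ consists of the three outer sides. Let $\mathcal N^{\rm out}$ be the $\ell$-neighborhood of $\gamma^{\rm out}$, and put $\mathcal N=\mathcal N^+\cup\mathcal N^-\cup\mathcal N^{\rm out}$.

Suppose that every connected component of $\mathcal L$ meeting $\Sigma$ has fewer than $\ell/2$ faces. This event depends only on $\mathcal L$, and it contains $\mathcal G$ by Lemma B.2. Outside this event, set $S=\gamma^+$.

Let $\mathcal K$ be a component that meets $\Sigma$ and is not contained in $\mathcal N$. It stays at distance more than $\ell/2$ from $\partial\Sigma$. So its faces in the plane $q_2=0$ are exactly its faces in $\Sigma$.

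Let $C_{\mathcal K}$ be the set of unit cubes on the side $q_2>0$ that have a face in $\mathcal K$. A face of $\mathcal K$ belongs to $\partial C_{\mathcal K}$ exactly when it lies in the plane. No face of another component belongs to $\partial C_{\mathcal K}$. Summing over these components, the surface $\Sigma'=\Sigma+\sum_{\mathcal K}\partial C_{\mathcal K}$ satisfies

$$
\partial\Sigma'=\partial\Sigma,\qquad\Sigma'\cap\mathcal L\subset\mathcal N .
$$

Put $\zeta=\Sigma'\cap\mathcal L\cap\mathcal N^+$ and $S=\gamma^++\partial\zeta$. The face sets $\xi^+=\zeta$ and $\xi^-=\Sigma'+\zeta$ satisfy

$$
\begin{aligned}
\partial\xi^+&=S+\gamma^+, & \xi^+\cap\mathcal L&\subset\mathcal N^+,\\
\partial\xi^-&=S+\gamma^-+\gamma^{\rm out}, & \xi^-\cap\mathcal L&\subset\mathcal N^-\cup\mathcal N^{\rm out}.
\end{aligned}
$$

On $[-40\ell,40\ell]^3\setminus\mathcal N^\pm$, the symmetry of Lemma B.4 for $\xi^\pm$ thus coincides with $\theta_S$. So the two conditional laws given $\mathcal L$ agree there, outside an event of probability at most $\delta$. ∎

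### B.8 Proof of Theorem 3.3

Let $Z$ and $Z'$ be Brownian bridges from $0$ to $X_T$ and to $X'$, built with noise independent of the dynamics. Put $w=\mathsf E(Z)$ and $w'=\mathsf E(Z')$.

Let $\Delta_\Lambda$ be the contribution of the sites in $\Lambda$ to $\Delta_r$. The process $Z$ has drift $b$, so $w$ has drift $b-b^r$. By (3), the law of $w_\Lambda$ is within

$$
\varepsilon:=\sqrt{\Delta_\Lambda/2}
$$

of Wiener measure. Define $w''$ by taking $w'$ outside $Q_0$ and fresh independent Brownian motions inside $Q_0$. We compute the charge of $\mathsf P(w'')$ in two ways.

*The charge is odd with probability at least $1-\delta$.* It depends only on inputs within distance $2\ell+1$ of the surface of $Q$. It therefore equals the charge of $\mathsf P(w')$. By Lemma B.1, $\mathsf P(w')$ is within $1/2$ of $X'$. Hence $F(\mathsf P(w'))=S_0+O+S$ for some set $O$ of spoiled edges. On $\mathcal G$, Lemma B.5 and (F2) show that the charge is odd.

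*The charge is even with probability at least $1-4\varepsilon-4\delta$.* Consider the event that $\mathrm{Dec}(F(\mathsf P(\cdot)))$ has no boundary vertex in $Q\cap\{q_3\ge0\}$. It depends only on the inputs in

$$
\Lambda^+=[-23\ell,23\ell]^3\cap\{q_3\ge-3\ell\}.
$$

By Lemma B.1 and (F1), it holds for $w$ with probability at least $1-\delta$.

Every site of $\Lambda^+\setminus Q_0$ is at distance more than $2\ell$ from $\gamma^-$. So $w'$ on this set depends only on $Z'$ in $[-40\ell,40\ell]^3\setminus\mathcal N^-$. By Lemma B.6, its law is within $\delta$ of that of $w$, and hence within $\delta+\varepsilon$ of Wiener measure.

Adding the independent noise in $Q_0$ shows that $w''_{\Lambda^+}$ is within $\delta+\varepsilon$ of Wiener measure. It is therefore within $\delta+2\varepsilon$ of $w_{\Lambda^+}$. So the event holds for $w''$ with probability at least $1-2\varepsilon-2\delta$.

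The same argument, with $\mathcal N^+$ in place of $\mathcal N^-$, treats the lower half of $Q$. If both events hold, there is no boundary vertex in $Q$ and the charge is even.

The two computations force $4\varepsilon+5\delta\ge1$. Hence $\Delta_\Lambda=2\varepsilon^2\ge1/10$. The same bound holds for all $n^3$ lattice translates of $\Lambda$, and each site lies in at most $C\ell^3$ of them. Therefore

$$
\Delta_r\ge c\,n^3\ell^{-3}\ge c\,n^3r^{-12}T^{-9}.\qquad∎
$$

### B.9 Proof of Theorem 3.4 and Corollary 3.5

We now use the switched model. Put $t_2=t_1+1$ and assume $T\ge\max(T_0,t_2+1)$.

**Step 1: a symmetric comparison law.** Consider one uncoupled face, $\mathrm dx=-u'(x)\,\mathrm dt+\mathrm dW$, started at $0$. Let $\pi$ be the law of its path $\omega$ on $[0,t_2]$. Let $\kappa(\omega,\cdot)$ be its conditional density at time $T$, and let $\bar\kappa=\int\kappa(\omega,\cdot)\,\pi(\mathrm d\omega)$.

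This diffusion is nondegenerate and has the Lyapunov function $\cosh(x/2)$. By the drift criterion for exponential ergodicity [21], its law at time $t$ from $x$ is within $C\cosh(x/2)e^{-ct}$ of its stationary law. Hence

$$
\iint|\kappa(\omega,x)-\bar\kappa(x)|\,\mathrm dx\,\pi(\mathrm d\omega)\le Ce^{-cT}.\tag{7}
$$

Let $P^\circ$ be the law of $X_T$ after all face coordinates are replaced by independent samples from $\bar\kappa$. It satisfies the hypothesis of Appendix B.4, since its edge marginal and $\bar\kappa$ both do. Let $b^\circ$ and $\mathsf P^\circ$ be its radius-$r$ drift and its Picard map. Let $Z^\circ$ solve $\mathrm dZ^\circ=b^\circ\,\mathrm dt+\mathrm dW^\circ$ from $0$.

At a face, $b^\circ$ is the exact one-dimensional bridge drift for $\bar\kappa$. Consequently, $Z_f^\circ(t)$ has density $\int\bar\kappa(x)\lambda(\cdot|x)\,\mathrm dx$, where

$$
\lambda(R|x)=\mathcal N\big(R;\,tx/T,\ t(T-t)/T\big).
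$$

**Step 2: the two drifts are close along $Z^\circ$.** Fix $j$, a time $0<t<T$ and an observation $R$ on $B_r(j)$. We compare the two posteriors by replacing the faces in $B_r(j)$ one at a time. Let $\mu$ and $\mu'$ be the posteriors before and after replacing face $f$. We regard them as joint laws of all paths on $[0,t_2]$ and all final coordinates. Then

$$
\frac{\mathrm d\mu}{\mathrm d\mu'}\propto\frac{\kappa(\omega_f,x_f)}{\bar\kappa(x_f)} .
$$

Under $\mu'$, the final coordinate $x_f$ is independent of everything else, with density proportional to $\bar\kappa(x)\lambda(R_f|x)$.

By (4), the law of the paths on $[0,t_2]$ has a density relative to the uncoupled dynamics whose logarithm is a sum of bounded local terms. Under $\mu'$, the path $\omega_f$ affects no other factor, because the sites evolve independently after $t_2$. Its law therefore has density at most $C$ relative to $\pi$.

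If $\mathrm d\mu/\mathrm d\mu'$ is proportional to $\varrho$, then $\mathrm{TV}(\mu,\mu')\le\mathbb E_{\mu'}|\varrho-1|$. Thus

$$
\mathrm{TV}(\mu,\mu')\le C\,\frac{\iint|\kappa(\omega,x)-\bar\kappa(x)|\,\lambda(R_f|x)\,\mathrm dx\,\pi(\mathrm d\omega)}{\int\bar\kappa(x)\lambda(R_f|x)\,\mathrm dx}.
$$

The right side depends only on $R_f$, and its denominator is the density of $Z_f^\circ(t)$. By (7), its mean at $R=Z^\circ(t)$ is at most $Ce^{-cT}$. Summing over faces, the two local posteriors have expected total variation distance at most $Cr^3e^{-cT}$.

Each drift is the posterior mean of $(X_j-R_j)/(T-t)$. The Cauchy–Schwarz inequality and (6) therefore give

$$
\mathbb E\,|b_j^r-b_j^\circ|^2(t,Z^\circ(t))\le Cr^3e^{-cT}\Big(G^2+\frac1{T-t}\Big).
$$

For $T-t\le e^{-cT}$, we use the bound $4G^2$ instead. The time integral is then at most $Cr^3T^3e^{-cT}$.

The process $w=\mathsf E(Z^\circ)$ has drift $b^\circ-b^r$. By (3), $w_\Lambda$ is within $\varepsilon$ of Wiener measure, where

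$$
\varepsilon^2\le C\ell^3r^3T^3e^{-cT}\le Cr^{15}T^{12}e^{-cT}.
$$

If $r\le e^{cT/30}$ and $T\ge T_1$ with $T_1$ large, then $\varepsilon\le0.04$.

**Step 3: the comparison sampler is symmetric.** The law $P^\circ$ is invariant under $\theta_{\partial\xi}$ for every face set $\xi$, by the first symmetry in the proof of Lemma B.4.

Let $j$ be at distance more than $r+2$ from both $0$ and $o$. On $B_r(j)$, the path $\gamma^+$ coincides with a boundary $\partial\xi$. If the ball misses $\gamma^+$, take $\xi=\varnothing$. Otherwise take a rectangle of width $3\ell$ with $\gamma^+$ as one side, whose other three sides miss the ball.

The marginal of $P^\circ$ on $B_r(j)$ is therefore invariant under $\theta=\theta_{\gamma^+}$. So $b^\circ$ commutes with $\theta$ at site $j$. By induction on the Picard iterates, $\mathsf P^\circ$ commutes with $\theta$ at all sites farther than $\ell+2$ from $0$ and $o$. Since $\theta$ preserves Wiener measure, the law of $\mathsf P^\circ(W^\circ)$ is $\theta$-invariant on the sites that determine the charge.

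**Step 4: the test.** For $\rho>0$, let $\mathcal A_\rho$ be the set of states $X$ such that the charge is even on the entire open sup-norm ball of radius $\rho$ about $X$. This event depends only on the sites that determine the charge. By (F1),

$$
\mathbb P(X_T\in\mathcal A_2)\ge0.99 .
$$

Apply (F2) to a nearby state with no zero coordinate. It shows that $\mathcal A_{1/2}$ and $\theta\mathcal A_{1/2}$ are disjoint. Step 3 then gives $\mathbb P(\mathsf P^\circ(W^\circ)\in\mathcal A_{1/2})\le1/2$.

Let $W$ drive the trained sampler. By Lemma B.1, each of the following pairs is within $1/2$ in sup norm:

- $\hat X$ and $\mathsf P(W)$;
- $\mathsf P(w)$ and $Z^\circ(T)$;
- $Z^\circ(T)$ and $\mathsf P^\circ(W^\circ)$.

Together with Step 2, this gives

$$
\begin{aligned}
\mathbb P(\hat X\in\mathcal A_2)
&\le\mathbb P(\mathsf P(W)\in\mathcal A_{3/2})
\le\mathbb P(\mathsf P(w)\in\mathcal A_{3/2})+\varepsilon\\
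&\le\mathbb P(Z^\circ(T)\in\mathcal A_1)+\varepsilon
\le\mathbb P(\mathsf P^\circ(W^\circ)\in\mathcal A_{1/2})+\varepsilon\le0.54 .
\end{aligned}
$$

The two laws on $\Lambda$ thus differ by at least $0.45$ in total variation. This proves Theorem 3.4. ∎

For Corollary 3.5, take $C_1=1/(5c)$, with $c$ from Theorem 3.4. For large $n$, every $r\le n^{1/5}$ satisfies $r\le e^{cT}$ and $n\ge Cr^4T^3$. This gives the first claim. The second follows from Theorem 3.1 with $N=\lceil T/h_0\rceil$ and $r$ a sufficiently large multiple of $\log n$. ∎
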